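# On the Limits of Reading a Small Chvátal Rank from the Infeasible Vertices of the 0,1 Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S\subseteq\{0,1\}^n$ be given by the list of 0,1 vectors outside it. Among the polytopes in the unit hypercube whose set of 0,1 points is $S$, the canonical polytope $Q_S$ of Cornuéjols and Lee has the largest Chvátal rank. They described its first four Chvátal closures and characterized when its rank is at most 3. We determine how far both results can be extended in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. For every fixed $k\ge5$, membership in the $k$th closure of $Q_S$ is coNP-hard, and this closure can have extension complexity $2^{\Omega(n/\log n)}$. Deciding whether $Q_S$ has rank at most $k$ takes polynomial time for $k\le5$ and is coNP-hard for every fixed $k\ge6$. All the lower bounds hold with only $O(n^2)$ infeasible vectors.

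## 1 Introduction

The *Chvátal closure* of a polytope $P\subseteq H_n:=[0,1]^n$ consists of the points that satisfy the cut $ax\ge\lceil\min_{y\in P}ay\rceil$ for every $a\in\mathbb Z^n$ [5]. Write $P^{(k)}$ for the result of $k$ rounds of this operation. The *Chvátal rank* of $P$ is the least $k$ with $P^{(k)}=\operatorname{conv}(P\cap\{0,1\}^n)$. Eisenbrand and Schulz [11] bounded it by $O(n^2\log n)$, and Rothvoß and Sanità [14] found polytopes of rank $\Omega(n^2)$. Del Pia [9] recently obtained a matching upper bound.

Cornuéjols and Lee [7] studied what the infeasible 0,1 vectors reveal about the rank. For $S\subseteq\{0,1\}^n$ and $\bar S:=\{0,1\}^n\setminus S$, they considered

$$Q_S:=\{x\in H_n:\ \|x-v\|_1\ge\tfrac12\ \text{ for all } v\in\bar S\}.$$

Each of these constraints is linear on $H_n$. We denote the Chvátal rank of $Q_S$ by $\operatorname{rk}(S)$. It is the largest rank of a polytope $P\subseteq H_n$ with $P\cap\{0,1\}^n=S$ [7, Lemma 7].

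Cornuéjols and Lee described $Q_S^{(k)}$ for $k\le4$ by seven families of inequalities, each attached to a subgraph of the hypercube induced by vertices of $\bar S$. For $k\le3$, they deduced a characterization of $\operatorname{rk}(S)\le k$ by finitely many excluded subgraphs. Benchetrit, Fiorini, Huynh and Weltge [3] then bounded $\operatorname{rk}(S)$ from above and below in terms of two parameters. One is the dimension of the largest face of $H_n$ avoiding $S$, and the other is the size of the facet coefficients of $\operatorname{conv}(S)$. These bounds do not describe any further closure, nor do they decide whether the rank is at most a given constant.

We show where each of the two tasks becomes intractable. Throughout, the input is the list $\bar S$ and $k$ is fixed.

| | $k\le4$ | $k=5$ | $k\ge6$ |
|---|---|---|---|
| Is $x\in Q_S^{(k)}$? | polynomial [7] | coNP-hard | coNP-hard |
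| Is $\operatorname{rk}(S)\le k$? | polynomial ([7] for $k\le3$) | polynomial | coNP-hard |

Section 3 proves the hardness results in the first row. It also shows, with no complexity assumption, that extended formulations of the fifth closure may need $2^{\Omega(n/\log n)}$ inequalities when $|\bar S|=O(n^2)$. So the descriptions in [7] end at the last closure that always has polynomial size. In Section 4 we show that rank at most 5 can nevertheless be recognized in polynomial time, although no finite list of excluded faces characterizes it (Example 1). Section 5 proves that recognition is hard from rank 6 on.

Earlier hardness results concern polytopes given by arbitrary linear systems. Eisenbrand [10] proved that membership in the first closure is coNP-hard. Cornuéjols, Lee and Li [8] proved that deciding whether the first closure is empty is NP-hard, even for polytopes in $H_n$ without integer points. These results do not carry over to $Q_S$, whose first four closures are explicit. Moreover, although $\operatorname{conv}(S)$ may have superpolynomially many facets [1], it has an extended formulation of size polynomial in $n$ and $|\bar S|$, by a theorem of Angulo, Ahmed, Dey and Kaibel [2]. The sequence of closures of $Q_S$ thus begins and ends with tractable polytopes, and the difficulty arises in between.

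## 2 Preliminaries

### 2.1 Notation

Let $N:=\{1,\dots,n\}$. We identify a 0,1 vector with its support and write $x(A):=\sum_{i\in A}x_i$. The *center* of a face of $H_n$ has value $\frac12$ in every free coordinate. To *complement* a coordinate is to replace $x_i$ by $1-x_i$. This operation commutes with the Chvátal closure. The set $S$ is *up-closed* if it contains all supersets of its members.

For $J\subseteq N$, let

$$B(J):=\{c\in\mathbb R^J_+:\ c(A)\ge1\ \text{ for all } A\in S \text{ with } A\subseteq J\}.$$

Such a set $A$ is *tight* for $c$ if $c(A)=1$.

Suppose that $\operatorname{conv}(S)$ is full-dimensional, and call a facet *nontrivial* if it is not given by one of the bounds $0\le x\le1$. After complementing suitable coordinates, every nontrivial facet has the form $cx\ge1$ with $c$ a vertex of $B(N)$. No complementing is needed if $S$ is up-closed. Conversely, a vertex $c>0$ of $B(N)$ has $n$ linearly independent tight sets and therefore defines a facet.

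For a graph $G=(V,E)$ with at least four vertices, let $S(G)\subseteq\{0,1\}^V$ consist of the edges of $G$ and all sets of at least three vertices. This set is up-closed, and its convex hull is full-dimensional.

### 2.2 Known results

**Lemma 1** ([6]; see [7, Lemma 4])**.** *For $1\le k\le n$, the center of every $k$-dimensional face of $H_n$ lies in $Q_S^{(k-1)}$.*

**Theorem 2** ([7, Theorems 6, 9, 11 and 12])**.** *For $k\le4$, a linear description of $Q_S^{(k)}$ can be computed from $\bar S$ in polynomial time.*

The descriptions in [7] use vertex, edge, square, star, cube, tulip and propeller inequalities. Each is specified by a point of $\bar S$, at most three distinguished coordinates, and possibly a further set of coordinates. Enlarging the last set strengthens the inequality, so only its largest admissible choice is needed. This leaves $O(n^3|\bar S|)$ inequalities besides the bounds.

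**Lemma 3** ([3, proof of Theorem 1])**.** *Let $ax\ge b$ be valid for $S$, where $a\in\mathbb Z^n_+$ and $b$ is a positive integer. If $p\le n$ and any $p$ entries of $a$ sum to at least $b$, then $ax\ge b$ is valid for $Q_S^{(p+b-1)}$.*

In [3] this is proved for feasible sets that meet every $p$-dimensional face. The set $T:=\{x\in\{0,1\}^n:ax\ge b\}$ has this property, and $Q_S\subseteq Q_T$.

**Theorem 4** ([3, Theorem 12])**.** *Suppose that $T\subseteq\{0,1\}^n$ meets every 3-dimensional face of $H_n$, where $n\ge3$. Then $\operatorname{conv}(T)$ is described by $0\le x\le1$ and inequalities that have one of the following forms after complementing coordinates. In each form the sets $I_h$ partition $N$, and empty parts are allowed.*

$$x(I_1)\ge1,\qquad |I_0|=2, \tag{1}$$
$$x(I_1)+2x(I_2)\ge2,\qquad |I_0|\le1, \tag{2}$$
$$x(I_1)+2x(I_2)+3x(I_3)\ge3,\qquad |I_1|\ge3, \tag{3}$$
$$x(I_1)+2x(I_2)+3x(I_3)+4x(I_4)\ge4,\qquad |I_1|=2, \tag{4}$$
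$$2x(I_2)+3x(I_3)+4x(I_4)+6x(I_6)\ge6,\qquad |I_2|\ge3. \tag{5}$$

### 2.3 Two observations

**Lemma 5.** *(i) If $F$ is a face of $H_n$, regarded as a hypercube, then $\operatorname{rk}(S\cap F)\le\operatorname{rk}(S)$.*

*(ii) $\operatorname{rk}(S\times\{0,1\})\le\operatorname{rk}(S)+1$.*

*Proof.* We have $Q_{S\cap F}=Q_S\cap F$. Hence $Q_{S\cap F}^{(k)}\subseteq Q_S^{(k)}\cap F$, which gives (i).

For (ii), let $v\in\bar S$. The first closure of $Q_{S\times\{0,1\}}$ satisfies $\|x-v\|_1+x_{n+1}\ge1$ and $\|x-v\|_1+1-x_{n+1}\ge1$. Averaging these shows that it lies in $Q_S\times[0,1]$. By induction, the $(k+1)$st closure lies in $Q_S^{(k)}\times[0,1]$. □

**Lemma 6.** *Let $\operatorname{conv}(S)$ be full-dimensional, and let $ax\ge b$ define a facet, where the entries of $a$ are relatively prime integers. If $\operatorname{rk}(S)\le k$ and $k\ge1$, then $ax>b-1$ on $Q_S^{(k-1)}$.*

*Proof.* The closure of a rational polytope is defined by finitely many of its cuts [15]. So one cut of $Q_S^{(k-1)}$ is $\lambda ax\ge\lambda b$ for some positive integer $\lambda$. Thus $ax>b-1/\lambda$ on $Q_S^{(k-1)}$. □

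## 3 The fifth closure and beyond

The *extension complexity* of a polytope is the least number of inequalities in a linear system whose solution set projects onto it.

**Theorem 7.** *Fix $k\ge5$. Given $\bar S$ and a rational point $y$, it is coNP-hard to decide whether $y\in Q_S^{(k)}$. Moreover, for infinitely many $n$ there is a set $S\subseteq\{0,1\}^n$ such that $Q_S^{(k)}$ has extension complexity $2^{\Omega(n/\log n)}$. Both statements hold with $|\bar S|=O(n^2)$.*

If $K$ is a stable set of $G=(V,E)$, then

$$x(K)+2x(V\setminus K)\ge3 \tag{6}$$

is valid for $S(G)$. We exhibit a region in which these are the only cuts that matter.

**Lemma 8.** *Let $k\ge5$ and $S=S(G)\times\{0,1\}^{k-5}$. Let $x\in[0,\frac1{40}]^V$ satisfy $x(V)=\frac{29}{10}$. Then $(x,\frac12,\dots,\frac12)\in Q_S^{(k)}$ if and only if $x(K)\le\frac{14}5$ for every stable set $K$ of $G$.*

*Proof.* For this $x$, inequality (6) reads $x(K)\le\frac{14}{5}$. It is valid for $Q_S^{(k)}$ by Lemma 3 with $p=k-2$. This proves necessity.

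For sufficiency, take a cut of $Q_S^{(k-1)}$ and write it as $\ell(y)\ge b$. Here $\ell$ has one term for each coordinate $i$, a nonnegative integer multiple of $y_i$ or of $1-y_i$, and $\ell>b-1$ on $Q_S^{(k-1)}$. For $v\in V$, let $a_v$ be the multiplier of $y_v$, with $a_v:=0$ if the term involves $1-y_v$. Let $w$ be the sum of all the other multipliers, and put $s:=2b-w$. Since $\ell(x,\frac12,\dots,\frac12)\ge ax+w/2$, it suffices to prove that

$$ax\ge s/2.$$

Every $A\in S(G)$ satisfies $a(A)\ge b$. Indeed, we may add to $A$ all vertices whose terms involve $1-y_v$, and choose the last $k-5$ coordinates so that their terms vanish. The result is a point of $S$ at which $\ell$ equals $a(A)$.

Let $q$ be the fifth smallest entry of $a$. Consider the $k$-dimensional face whose free coordinates are five vertices with the smallest entries of $a$ and the last $k-5$ coordinates, and on which all other terms vanish. Lemma 1 gives $(5q+w)/2>b-1$, so $s\le5q+1$. At most four entries of $a$ are less than $q$, and therefore

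$$ax\ge q\left(\tfrac{29}{10}-\tfrac4{40}\right)=\tfrac{14}5\,q .$$

This is at least $s/2$ unless $(q,s)$ is $(0,1)$ or $(1,6)$.

If $s=1$, then $b\ge1$. All triples belong to $S(G)$, so $a$ has at most two zero entries, and $ax>\frac12$.

If $s=6$, then $b\ge3$. If $a$ has a zero entry, then at most one other entry is less than 2, and $ax\ge2(\frac{29}{10}-\frac2{40})>3$. Otherwise, $K:=\{v:a_v=1\}$ is stable and (6) gives $ax\ge3$. □

*Proof of Theorem 7.* Let $G_0$ be a graph with vertex set $U$, and let

$$A(G_0):=\{u\in\mathbb R_+^U:\ u(K)\le1\text{ for every stable set }K\text{ of }G_0\}\subseteq[0,1]^U .$$

Form $G$ by adding a set $I$ of 112 isolated vertices, and then a set $D$ of five vertices adjacent to all other vertices. Let $S:=S(G)\times\{0,1\}^{k-5}$. Then $n=|U|+k+112$ and $|\bar S|=O(n^2)$.

Put $\eta:=1/(40|U|)$. For $u\in[0,1]^U$, define $x$ to be $\eta u$ on $U$. Distribute the weight $\frac{14}5-\eta$ equally over $I$, and the weight $\frac1{10}+\eta-\eta u(U)$ equally over $D$. Then $x$ satisfies the hypothesis of Lemma 8, and $\varphi(u):=(x,\frac12,\dots,\frac12)$ is an affine function of $u$. A maximal stable set of $G$ is either a single vertex of $D$ or the union of $I$ and a stable set of $G_0$. Hence

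$$A(G_0)=\{u\in[0,1]^U:\ \varphi(u)\in Q_S^{(k)}\}. \tag{7}$$

For a positive integer $r$, the point $(\frac1r,\dots,\frac1r)$ lies in $A(G_0)$ exactly when $G_0$ has no stable set of size $r+1$. This proves coNP-hardness.

The stable set polytope of $G_0$ equals $\{y\ge0: uy\le1\text{ for all }u\in A(G_0)\}$. By linear programming duality, as in [13], its extension complexity exceeds that of $A(G_0)$ by at most $|U|+1$. By (7), it therefore exceeds that of $Q_S^{(k)}$ by at most $3|U|+1$. Göös, Jain and Watson [12] constructed graphs whose stable set polytopes have extension complexity $2^{\Omega(|U|/\log|U|)}$, and the second statement follows. □

## 4 Chvátal rank at most 5

**Theorem 9.** *For $k\le5$, given $\bar S$, one can decide in polynomial time whether $\operatorname{rk}(S)\le k$.*

By Theorem 7, the algorithm must avoid computing the fifth closure. It searches instead for an obstruction in a face of $H_n$. We make no attempt to keep the exponent of the running time small, and we may assume $n\ge7$.

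We say that $S$ is *$d$-centered* if $\operatorname{conv}(S)$ contains the center of every $d$-dimensional face. By Lemma 1, this holds if $\operatorname{rk}(S)\le d-1$. For fixed $d$ it can be tested in polynomial time, since only faces that meet $\bar S$ matter. If $S$ is $d$-centered and $F$ is a face with $\dim F>d$, then $\operatorname{conv}(S\cap F)$ is full-dimensional in $F$. Indeed, each unit vector parallel to $F$ is the difference of two such centers.

A coordinate $i$ of a vector $c$ is *light* if $c_i<\frac12$. An *obstruction* for $S$ is a vertex of some $B(J)$, taken after complementing any set of coordinates, that has at least seven light coordinates and an entry outside $\{\frac13,\frac23,1\}$. Since $B(J)$ is empty when $0\in S$, only $|\bar S|$ complementations are relevant.

**Lemma 10.** *Let $S$ be 6-centered. For any distinct indices $i,j_1,\dots,j_5$, some member of $S$ is contained in $\{i,j_1,\dots,j_5\}$ and has at most two of $j_1,\dots,j_5$. Consequently, if $c\in B(J)$ has smallest entries $c_1\le\dots\le c_6$, then $c_1+2c_6\ge1$. In particular, $c>0$ if $c$ has at least six light coordinates.*

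*Proof.* Consider the face through the origin whose free coordinates are these six indices. Its center is a convex combination of points of $S$ in that face, and it satisfies $x_{j_1}+\dots+x_{j_5}<3$. This proves the first statement. The others follow by applying it to the indices $1,\dots,6$. □

**Lemma 11.** *If $\operatorname{rk}(S)\le5$, then $S$ has no obstruction.*

*Proof.* Let $c\in B(J)$ be an obstruction. By Lemma 5(i), we may assume $J=N$. The set $S$ is 6-centered, so $c>0$ and $cx\ge1$ defines a facet. Scale it to $ax\ge b$ with relatively prime integers $a_1\le a_2\le\cdots$.

Lemmas 1 and 6 give $a_1+\dots+a_5\ge2b-1$. Coordinates 4 and 5 are light, so $a_4+a_5\le b-1$ and hence $a_1+a_2+a_3\ge b$. Thus Theorem 4 applies to $T:=\{x\in\{0,1\}^n:ax\ge b\}$.

Our inequality defines a facet of $\operatorname{conv}(T)$ and has at least seven light coordinates, so it is a multiple of (3) or (5). Since $c$ has an entry outside $\{\frac13,\frac23,1\}$, it is (5) with $I_3\neq\emptyset$. But then $a_1+\dots+a_5=10$ and $2b-1=11$, a contradiction. □

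The next lemma is the main step. It bounds the number of light coordinates in a smallest obstruction, although the total number of its coordinates is unbounded.

**Lemma 12.** *If $S$ is 6-centered and has an obstruction, then it has one with at most 1001 light coordinates.*

*Proof.* Choose an obstruction $c\in B(J)$ with $|J|$ minimum, and suppose that it has more than 1001 light coordinates. Number $J$ so that $c_1\le c_2\le\cdots$, and let $f:=c_6$. By Lemma 10, $c>0$ and $c_1+2f\ge1$.

*The tight sets.* Let $Z_0:=\{1,\dots,5\}$. Put $\Phi_0:=\{i\in J\setminus Z_0:c_i=f\}$ if $c_1+2f=1$, and $\Phi_0:=\emptyset$ otherwise. A set with at least three elements, two of them outside $Z_0$, has weight at least $c_1+2f$. If such a set is tight, it is therefore a triple contained in $Z_0\cup\Phi_0$.

Choose a maximal set $D\subseteq\Phi_0$ containing no distinct $d,d'$ with $\{1,d,d'\}\in S$. Then $|D|\le4$. Otherwise, apply Lemma 10 to the index 1 and five elements of $D$. The member of $S$ that it provides has weight at least $1=c_1+2f$, so it has the excluded form.

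Let $Z:=Z_0\cup D$ and $\Phi:=\Phi_0\setminus D$, so that $|Z|\le9$. By the maximality of $D$, each $i\in\Phi$ lies in a tight set $A_i=\{1,d,i\}$ with $d\in D$. Call a tight set

- an *anchor* if it has at most one element outside $Z$,
- an *edge* if it is a pair disjoint from $Z$, and
- *special* otherwise.

Every special set is a triple contained in $Z\cup\Phi$.

*A long path.* The sets $A_i$ are linearly independent. Extend them to a family $\mathcal A$ of $|J|$ linearly independent tight sets. At most $|Z|+|\Phi|$ members of $\mathcal A$ lie in $Z\cup\Phi$, so at most 9 members are special.

Let $\deg(i)$ be the number of members of $\mathcal A$ containing $i$. We claim that $\deg(i)\ge2$ for every $i\in J$. Certainly $\deg(i)\ge1$. If $\deg(i)=1$, then the restriction of $c$ to $J\setminus\{i\}$ is a vertex of $B(J\setminus\{i\})$. By minimality its entries lie in $\{\frac13,\frac23,1\}$. The tight set containing $i$ then forces $c_i\in\{\frac13,\frac23,1\}$ as well, a contradiction.

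If $\mathcal A$ contains $s$ anchors, then

$$\sum_{i\in J\setminus Z}(\deg(i)-2)=2|Z|+\sum_{A\in\mathcal A}(|A\setminus Z|-2)\le27-s. \tag{8}$$

Call $i\in J\setminus Z$ *plain* if it lies in exactly two members of $\mathcal A$ and both are edges. By (8), at most 27 indices outside $Z$ have degree greater than 2 or lie in an anchor of $\mathcal A$. At most 27 others lie in a special member of $\mathcal A$. So at most 54 indices outside $Z$ are not plain, and their degrees sum to at most $108+27=135$.

The edges in $\mathcal A$ therefore induce, on the plain indices, a disjoint union of cycles and at most 67 paths. Linear independence forces each cycle to be odd, so $c=\frac12$ on it. Along each path the values alternate between some $\gamma$ and $1-\gamma$. If every path with $\gamma\ne\frac12$ had at most 28 indices, there would be at most $9+54+67\cdot14=1001$ light coordinates. Hence some such path has at least 29 indices.

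Let $i$ be the fifteenth index of this path, and let $g,h$ be its neighbors. Then $c_g=c_h\ne\frac12$. Each of $g$ and $h$ begins a subpath of 14 indices that avoids $i$.

*Cutting the path.* Remove the two edges at $i$ from $\mathcal A$. The remaining $|J|-2$ equations define a face $E$ of $B(J\setminus\{i\})$ of dimension at most 1. This face is bounded, since every index still occurs in an equation, and it contains the restriction $c^-$ of $c$. A point $c'\in E$ with $c'_g=c'_h$ extends to a solution of all the equations of $\mathcal A$, so it equals $c^-$.

The vector $c^-$ has the same set of values as $c$ and at least seven light coordinates. By minimality it is not a vertex. Thus $E$ is a segment, and each of its endpoints $c'$ satisfies $c'_g\ne c'_h$.

One of these two values differs from $\frac12$, so the corresponding subpath gives $c'$ seven light coordinates. By minimality, all entries of $c'$ lie in $\{\frac13,\frac23,1\}$. Both $g$ and $h$ still lie in tight pairs, so neither value is 1. It follows that $c'_g+c'_h=1$ at both endpoints. Therefore $c_g+c_h=1$, contrary to $c_g=c_h\ne\frac12$. □

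The elimination of the coordinates that are not light in the following proof is taken from [3, Lemma 9].

**Lemma 13.** *For each complementation, one can compute in polynomial time a list of vectors in $B(N)$, each with at most 1001 light coordinates, with the following property. Every vertex of any $B(J)$ with at most 1001 light coordinates is the restriction of a listed vector.*

*Proof.* Let $c$ be such a vertex and $\Lambda$ its set of light coordinates. An index $i$ with $c_i>\frac12$ lies in a tight set, which must have the form $A_i\cup\{i\}$ with $A_i\subseteq\Lambda$. Hence, for $i\in J\setminus\Lambda$,

$$c_i=\max\left(\{\tfrac12\}\cup\{1-c(A):\ A\subseteq\Lambda,\ A\cup\{i\}\in S\}\right). \tag{9}$$

Consider all equations with coefficients in $\{0,\pm1\}$ and right-hand side in $\{0,\frac12,1\}$ that $c|_\Lambda$ satisfies. We claim that they determine $c|_\Lambda$. Otherwise, let $\varepsilon\ne0$ solve the corresponding homogeneous system. Extend it by $\varepsilon_i:=0$ if $c_i=\frac12$ and by $\varepsilon_i:=-\varepsilon(A_i)$ if $c_i>\frac12$. Outside $\Lambda$, a tight set has at most one element or exactly two elements of value $\frac12$. In each case $\varepsilon$ sums to zero over the set. Also $\varepsilon_i=0$ whenever $c_i=0$. This is impossible for a vertex.

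So for each $\Lambda$ there are only a constant number of candidates for $c|_\Lambda$. Enumerate all $\Lambda$ and all candidates in $B(\Lambda)\cap[0,\frac12)^\Lambda$, and extend each candidate to $N$ by (9). Every such extension lies in $B(N)$. □

*Proof of Theorem 9.* First let $k\le4$. Reject unless $S$ is 5-centered. If it is, then no $c\in B(N)$ has five light coordinates. Indeed, every member of $S$ supported on them would have at least three elements, whereas the coordinates of the center sum to $\frac52$. Hence every nontrivial facet occurs in the lists of Lemma 13. By Theorem 2, linear programming decides whether all the listed inequalities $cx\ge1$ are valid for $Q_S^{(k)}$.

Now let $k=5$. We claim that $\operatorname{rk}(S)\le5$ if and only if the following conditions hold.

1. $S$ is 6-centered.
2. $S$ has no obstruction.
3. Every listed inequality that defines a facet, when scaled to $ax\ge b$ as in Lemma 6, satisfies $ax>b-1$ on $Q_S^{(4)}$.

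Necessity follows from Lemmas 1, 11 and 6. For sufficiency, consider a nontrivial facet $cx\ge1$. If $c$ has at most six light coordinates, then it is listed, and the facet is a cut of $Q_S^{(4)}$ by condition 3. Otherwise, its entries lie in $\{\frac13,\frac23,1\}$ by condition 2, and Lemma 3 applies with $p=b=3$.

It remains to test conditions 2 and 3 once condition 1 holds. A tight set of a listed vector has at most two elements that are not light, so the tight sets can be enumerated. We can therefore tell which listed vectors define facets, and condition 3 reduces to linear programming by Theorem 2.

For condition 2, process each listed vector $c$ as follows. Start with $J=N$, and consider the equations given by the tight sets contained in $J$ and by the zero entries of $c|_J$. As long as these equations leave some coordinate of $J$ undetermined, delete that coordinate. At the end, $c|_J$ is a vertex of $B(J)$. If $c|_{J'}$ is a vertex of $B(J')$, then no element of $J'$ is ever deleted. So if any restriction of $c$ is an obstruction, the final one is too. By Lemmas 12 and 13, this procedure finds an obstruction whenever one exists. □

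## 5 Chvátal rank 6 and above

**Theorem 14.** *Fix $k\ge6$. Given $\bar S$, it is coNP-hard to decide whether $\operatorname{rk}(S)\le k$, even when $|\bar S|=O(n^2)$.*

We start from sets of rank at most 5 defined by bipartite graphs, and add one variable that switches on three more edges. The rank will exceed 6 exactly when these edges can be joined by two paths of a certain kind.

### 5.1 Bipartite graphs

**Lemma 15.** *Let $n\ge4$, and let $S$ be up-closed with no member of size less than 2. Let $Y\notin S$ have two or three elements, and let $\Gamma(Y):=\{i:\{i,y\}\in S\text{ for some }y\in Y\}$. Then*

$$x(Y)+2x(N\setminus Y)+x(\Gamma(Y))\ge4$$

*is valid for $Q_S^{(5)}$.*

*Proof.* Put $m:=|Y|$. The following inequalities are valid for $S$, and by Lemma 3 they are valid for $Q_S^{(4)}$:

$$x(N)\ge2,\qquad x(N\setminus Y)\ge1,\qquad x(N)-x_y+x(\Gamma(Y))\ge2\quad(y\in Y).$$

Add them, taking the second $m-1$ times, and divide by $m$. This gives the required left-hand side with right-hand side $3+\frac1m$, which rounds up to 4. □

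**Lemma 16.** *If $G$ is bipartite, then $\operatorname{rk}(S(G))\le5$.*

*Proof.* Each nontrivial facet has one of the forms (1)–(5), with no coordinate complemented. Lemma 3 with $p=3$ covers (1)–(3). In (4), every neighbor of $I_1$ has coefficient at least 3, so Lemma 15 with $Y=I_1$ implies the inequality.

For (5), let $L$ and $R$ be the two sides of $G$. Validity implies that $I_2\cup(I_3\cap L)$ and $I_2\cup(I_3\cap R)$ are stable. Their inequalities (6) are valid for the fifth closure by Lemma 3, and their sum implies (5). □

**Example 1.** Let $G$ consist of an odd cycle of length $m$ and seven isolated vertices. The vector with value $\frac12$ on the cycle and $\frac13$ elsewhere is an obstruction, so $\operatorname{rk}(S(G))\ge6$ by Lemma 11.

A face $F$ of dimension less than $m$ fixes a coordinate on the cycle. If this coordinate is fixed at 0, then $\operatorname{rk}(S(G)\cap F)\le5$ by Lemmas 16 and 5. If it is fixed at 1, then the infeasible points of $F$ induce no 4-cycle, and the rank is at most 3 by [7, Corollary 14]. Hence rank at most 5 is not determined by faces of bounded dimension.

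### 5.2 Linkages

A *framed graph* is a bipartite graph $G$, with sides $L$ and $R$, together with six distinct *terminals* $l_0,l_1,l_2\in L$ and $r_1,r_2,r_3\in R$ satisfying the following conditions.

- The terminals $l_0$ and $r_3$ are isolated, and there is a set $I$ of five further isolated vertices.
- The other four terminals have degree 1 and pairwise distances at least 5, and their neighbors have degree 2.

A *linkage* is a pair of vertex-disjoint paths, $W_1$ from $r_1$ to $l_1$ and $W_2$ from $r_2$ to $l_2$, such that no edge joins $W_1\cap L$ to $W_2\cap R$. This is a one-sided variant of the induced path problems that Bienstock [4] proved hard. Edges between $W_1\cap R$ and $W_2\cap L$ are permitted, and our reduction relies on them.

**Lemma 17.** *It is NP-hard to decide whether a framed graph has a linkage.*

*Proof.* Satisfiability remains NP-hard when each literal occurs at most twice: give each occurrence its own variable and join the copies of a variable by a cycle of implications, as in [16]. Given such a formula, number the occurrences $1,\dots,g$ so that occurrences of the same literal are consecutive.

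We build two chains. The first has vertices $m_0,\dots,m_h\in R$ and layers $A_1,\dots,A_h\subseteq L$, and all of $A_i$ is joined to $m_{i-1}$ and $m_i$. For each variable, with literals $\lambda$ and $\neg\lambda$, there is a layer $\{u_\lambda,u_{\neg\lambda}\}$. For each clause there is a layer with one vertex $w_o$ for each occurrence $o$ in the clause.

The second chain has vertices $y_0,\dots,y_g\in L$ and layers $C_o=\{v_o,v'_o\}\subseteq R$, and all of $C_o$ is joined to $y_{o-1}$ and $y_o$.

For each occurrence $o$ of a literal $\lambda$, add the edges $w_ov'_o$ and $u_{\neg\lambda}v_o$. Join every $y_o$ to every $m_i$. Finally, attach $r_1,l_1,r_2,l_2$ to $m_0,m_h,y_0,y_g$ by new paths of lengths $4,3,3,4$, respectively, and add the seven isolated vertices. The result is a framed graph. The four attached paths play no role, so we regard $W_1$ as a path from $m_0$ to $m_h$ and $W_2$ as a path from $y_0$ to $y_g$.

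Suppose that the formula has a satisfying assignment. Route $W_1$ along the first chain through $u_\lambda$ for each true literal $\lambda$, and through $w_o$ for one true occurrence $o$ in each clause. Route $W_2$ along the second chain through $v_o$ if $o$ is true and through $v'_o$ otherwise. These paths form a linkage.

Conversely, let $W_1,W_2$ be a linkage. We first note that *if $W_2$ avoids all $m_i$, then it meets every $C_o$.* To see this, give height $2o-1$ to $C_o$ and height $2o$ to $y_o$ and $w_o$. Give height $2o$ to $u_{\neg\lambda}$ if $o$ is the first occurrence of $\lambda$. Every edge that avoids all $m_i$ changes the height by one, and $W_2$ goes from height 0 to height $2g$.

Whether or not $W_2$ contains some $m_i$, it follows that every $y_o$ has a neighbor in $W_2\cap R$. So $W_1$ avoids all $y_o$. Once these vertices are deleted, the vertices of the layers $C_o$ have degree 1. Hence $W_1$ stays in the first chain, where it visits every $m_i$ and exactly one vertex of each layer. In turn, $W_2$ avoids all $m_i$ and meets every $C_o$.

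Declare $\lambda$ true if $u_\lambda\in W_1$. Each clause has an occurrence $o$, of some literal $\lambda$, with $w_o\in W_1$. Then $v'_o\notin W_2$, so $v_o\in W_2$, and therefore $u_{\neg\lambda}\notin W_1$. Thus $\lambda$ is true. □

### 5.3 The reduction

Fix a framed graph $G=(V,E)$. Let $M:=\{l_0r_1,\ l_1r_2,\ l_2r_3\}$, and let $G^+$ be the bipartite graph obtained by adding the edges of $M$ to $G$. Introduce a new coordinate $z$ and write points as $(z,x)$ with $x\in\mathbb R^V$. Let $S$ consist of the subsets of $V\cup\{z\}$ that contain

- an edge of $G$, or
- three vertices of $V$, or
- $z$ together with both ends of an edge of $M$.

Then $S$ is up-closed, $\operatorname{conv}(S)$ is full-dimensional, and $|\bar S|=O(|V|^2)$.

**Lemma 18.** *If $G$ has a linkage, then $\operatorname{rk}(S\times\{0,1\}^d)\ge7+d$ for all $d\ge0$.*

*Proof.* By Lemma 5(i), we may pass to the face on which all coordinates of $V$ outside $I\cup\{l_0,r_3\}\cup W_1\cup W_2$ vanish. There, consider

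$$z+3x(I\cup\{l_0,r_3\})+4x\big((W_1\cap L)\cup(W_2\cap R)\big)+5x\big((W_1\cap R)\cup(W_2\cap L)\big)\ge9. \tag{10}$$

Every triple of vertices has weight at least 9, and each edge of $M$ has weight 8. An edge of $G$ of weight less than 9 would join $W_1\cap L$ to $W_2\cap R$. Hence (10) is valid.

With the right-hand side fixed at 9, the tight sets determine all the coefficients. The tight triples force coefficient 3 on the seven isolated vertices. Suppose that $z$ has coefficient $t$. The edges of $M$, $W_1$ and $W_2$ then force the coefficients of $r_1,l_1,r_2,l_2,r_3$ to be

$$6-t,\quad 3+t,\quad 6-2t,\quad 3+2t,\quad 6-3t .$$

So $t=1$, and the remaining coefficients follow along the paths. Thus (10) defines a facet of the convex hull, which is full-dimensional in this face. It also defines a facet of the product with $[0,1]^d$.

Consider the face through the origin whose free coordinates are $z$, the vertices of $I$, and the $d$ added coordinates. Its center lies in the $(5+d)$th closure by Lemma 1, and the left-hand side of (10) equals 8 there. Lemma 6 completes the proof. □

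For the converse we need to know the facets of $\operatorname{conv}(S)$. Let $tz+cx\ge1$ be a nontrivial facet, and let $c_1\le c_2\le f$ be the three smallest entries of $c$. Put $X:=\{v:c_v<f\}$, so that $|X|\le2$. Call $v$ a *base vertex* if $c_v=f$.

**Lemma 19.** *Suppose that $G$ has no linkage, $t>0$, and $t+c_1+c_2<1$. Then, for some $j\in\{0,1,2\}$, the facet is a multiple of $z+ax\ge b$, where $a$ is integral and*

$$q:=j+|X|\ge2,\qquad b=2q+j,\qquad f=qt,\qquad a_u=q-1\ \ (u\in X),\qquad a_v\ge q\ \ (v\notin X).$$

*Moreover, if $X\neq\emptyset$, then $X$ contains a terminal.*

*Proof.* The vector $(t,c)$ is the unique solution of its tight constraints among the following: $c\ge0$; $c(e)\ge1$ for $e\in E$; $t+c(e)\ge1$ for $e\in M$; and $c(A)\ge1$ for triples $A\subseteq V$.

Some vertex of $I$ has a positive value. It lies in a tight constraint, which can only be a triple. Hence

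$$c(X)+(3-|X|)f=1, \tag{11}$$

and the tight triples are those consisting of $X$ and $3-|X|$ base vertices. The assumption $t+c_1+c_2<1$ implies that $t<f$ and that $X$ is stable in $G^+$.

*Step 1: $f\le\frac12$ and $c>0$.* Suppose that $f>\frac12$. Then $|X|=2$, and every tight edge or triple has exactly one vertex outside $X$. Multiply $t$, the numbers $c_u$ for $u\in X$, and the numbers $1-c_v$ for $v\notin X$ by a common factor. This preserves every tight constraint, contrary to uniqueness.

Suppose next that $c_u=0$. By (11), $X=\{u\}$ and $f=\frac12$. Some edge of $M$ is tight because $t>0$, and any such edge contains $u$. So there is exactly one, say $uw$. Since $c_w=1-t>\frac12$, no other tight constraint involves $c_w$ or $t$. We can change these two numbers by opposite amounts, again contrary to uniqueness.

*Step 2: all entries of $c$ lie in $f+t\mathbb Z$.* Put $\delta:=\frac12-f\ge0$. Define $\pi_v:=c_v-\frac12$ for $v\in L$ and $\pi_v:=\frac12-c_v$ for $v\in R$. For $l\in L$ and $r\in R$, the edge constraints become

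$$\pi_r\le\pi_l\quad(lr\in E),\qquad \pi_r\le\pi_l+t\quad(lr\in M). \tag{12}$$

Base vertices have $\pi_v=-\delta$ in $L$ and $\pi_v=\delta$ in $R$.

Let $G^=$ be the graph on $V$ formed by the tight edges of $G^+$. The equations for these edges and for the base vertices form a homogeneous system in $(\pi,t,\delta)$. Given this system, the tight triples contribute only the single equation (11). By uniqueness, the homogeneous system has a one-dimensional solution space. Since $t>0$, it has no nonzero solution with $t=0$. This has two consequences.

(a) Every component of $G^=$ contains a base vertex. Otherwise, let $\pi$ be the indicator vector of a component without one, and take $t=\delta=0$.

(b) Some component of $G^=$ contains base vertices in both $L$ and $R$. Otherwise, take $t=0$ and $\delta=1$, with $\pi=-1$ on the components whose base vertices lie in $L$ and $\pi=1$ on the others.

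By (b), there is a path $W$ in $G^=$ from a base vertex in $L$ to a base vertex in $R$. Let $j$ be the number of edges of $M$ that $W$ traverses from $L$ to $R$, minus the number that it traverses from $R$ to $L$. Then $2\delta=jt$, so

$$2f+jt=1,\qquad 0\le j\le3. \tag{13}$$

In particular $\delta\equiv-\delta\pmod t$. By (a), every $\pi_v$ is congruent to $\delta$, and so every $c_v$ is congruent to $f$ modulo $t$.

*Step 3: $j\ne3$.* If $j=3$, then $W$ traverses all three edges of $M$ from $L$ to $R$. The vertices $l_0$ and $r_3$ have degree 1 in $G^+$, so they are the first and last vertices of $W$. Between them, $W$ consists of a path $W_1$ in $G$ from $r_1$ to $l_1$, followed by a path $W_2$ in $G$ from $r_2$ to $l_2$. We have $\pi=t-\delta$ on $W_1$ and $\pi=2t-\delta$ on $W_2$. By (12), no edge of $G$ joins $W_1\cap L$ to $W_2\cap R$. This is a linkage, contrary to assumption.

*Step 4: the vertices of $X$.* Let $u\in X$, and let $C$ be its component in $G^=-M$. The values on $C$ alternate between $c_u<f$ and $1-c_u>f$, so $C$ has no base vertex. Since $|X|\le2$, a path in $C$ has at most four edges, and so $C$ contains at most one terminal. By (a), $C$ does contain a terminal $s$, and the edge $sw$ of $M$ at $s$ is tight.

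Let $C'$ be the component of $w$ in $G^=-M$. If $C'$ met $X$, the same argument would show that it has no base vertex and no terminal other than $w$. Then $C\cup C'$ would be a component of $G^=$ violating (a). So $C'\cap X=\emptyset$. In particular $c_s\ne1-c_u$, since otherwise $c_w=c_u-t<f$. Hence $c_s=c_u$, and the terminal $s$ belongs to $X$.

If $C'=\{w\}$, then $w$ is a base vertex by (a), and $c_u+t=1-f\ge f$. Otherwise, $w$ has a neighbor in $C'$ of value $c_u+t$, and again $c_u+t\ge f$. By Step 2, $c_u=f-t$.

Now (11) reads $3f-|X|t=1$. Together with (13), this gives $f=(j+|X|)t=qt$ and $1/t=2q+j$. Finally, $q\ge2$ because $t<f$. □

**Lemma 20.** *If $G$ has no linkage, then $\operatorname{rk}(S)\le6$.*

*Proof.* Let $G^0$ be $G$ with $z$ added as an isolated vertex. The set $S$ is contained both in $S^0:=S(G^0)$ and in $S^+:=\{0,1\}\times S(G^+)$. By Lemmas 16 and 5(ii),

$$Q_S^{(5)}\subseteq\operatorname{conv}(S^0),\qquad Q_S^{(6)}\subseteq\operatorname{conv}(S^+). \tag{14}$$

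Let $tz+cx\ge1$ be a nontrivial facet. If $t=0$, it is valid for $S^+$. If $t+c_1+c_2\ge1$, it is valid for $S^0$. So we may assume that it is $z+ax\ge b$ as in Lemma 19. It suffices to show that $z+ax>b-1$ on $Q_S^{(5)}$.

Let $\Gamma^+(v)$ be the set of neighbors of $v$ in $G^+$. The following inequalities are valid for $Q_S^{(5)}$:

$$qz+ax\ge b, \tag{15}$$
$$x(V)\ge2, \tag{16}$$
$$x(V)-x_v+x(\Gamma^+(v))\ge2\qquad(v\in V), \tag{17}$$
$$(1-z)+x(K)+2x(V\setminus K)\ge3\qquad(K\text{ stable in }G^+). \tag{18}$$

Indeed, (15) is valid for $S^0$ by (11). The others are valid for $S^+$, and Lemma 3 applies to them with $p=3$, $4$ and $3$, respectively, after complementing $z$ in (18).

Recall that $X$ is stable in $G^+$, and let $\nu_v:=|\Gamma^+(v)\cap X|$. Validity of the facet gives

$$a_v\ge q+j\ \text{ if an edge of } M \text{ joins } v \text{ to } X,\qquad a_v\ge q+j+1\ \text{ if an edge of } G \text{ joins } v \text{ to } X. \tag{19}$$

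Since $M$ is a matching, the second bound holds whenever $\nu_v=2$.

*Case $j=0$.* Here $q=|X|=2$ and $b=4$. By (19), the facet follows from Lemma 15 with $Y=X\cup\{z\}$.

*Case $j=1$.* Add (16) and the inequalities (17) for $v\in X$. The coefficients of the sum are $q-1$ on $X$ and $q+\nu_v$ elsewhere, and its right-hand side is $2q=b-1$. By (19), it follows that $ax\ge b-1$. This settles the points with $z>0$, and (15) settles those with $z=0$.

*Case $j=2$.* We first show that $Q_S^{(5)}$ satisfies

$$3z+ax\ge b. \tag{20}$$

For $q\le3$ this follows from (15). Otherwise $q=4$, $|X|=2$ and $b=10$. Subtract from (20) the inequality of Lemma 15 for $Y=X\cup\{z\}$. The difference has right-hand side 6, and all its coefficients are at least 2. By (19), its coefficients on the neighbors of $X$ in $G$ are at least 4. An edge of $G$ that avoids these neighbors retains weight at least $10-4$. So the difference is valid for $S^0$, and (20) follows from (14).

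Next, $K:=\{v:a_v\le q\}$ is stable in $G^+$, because every edge of $G^+$ has weight at least $b-1=2q+1$. Add (16), (18) for this $K$, and (17) for $v\in X$. The result is

$$(1-z)+a'x\ge b-1, \tag{21}$$

where $a'_v=a_v$ for $v\in K$ and $a'_v=q+1+\nu_v$ for $v\notin K$. By (19) and the integrality of $a$, we have $a'\le a$.

Suppose that a point of $Q_S^{(5)}$ satisfies $z+ax\le b-1$. Then (20) gives $z\ge\frac12$ and (21) gives $z\le\frac12$. So $z=\frac12$, every inequality used in (21) is tight, and $x_w=0$ whenever $a'_w<a_w$. Equality in (16) and (18) gives

$$x(V)=2,\qquad x(K)=\tfrac32,\qquad x(V\setminus K)=\tfrac12 .$$

We claim that each $w\notin K$ with $a'_w=a_w$ has at most two neighbors in $K$ in the graph $G^+$.

- If $\nu_w=0$, then $a_w=q+1$. No edge of $G$ joins $w$ to $K$, so $w$ has at most one such neighbor.
- If $\nu_w=1$, then $a_w=q+2$. By (19), the edge from $w$ to $X$ lies in $M$. So $w$ is a terminal and has degree at most 2 in $G^+$.
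- If $\nu_w=2$, then $w$ is adjacent in $G^+$ to a terminal, since $X$ contains one. By the definition of a framed graph, $w$ has degree at most 2 in $G^+$.

Since $x(V)=2$, inequality (17) reads $x_v\le x(\Gamma^+(v))$. Summing over the stable set $K$ and using the claim gives

$$\tfrac32=x(K)\le2x(V\setminus K)=1,$$

a contradiction. □

*Proof of Theorem 14.* Given a framed graph $G$, form $S':=S\times\{0,1\}^{k-6}$. Its $O(n^2)$ infeasible vectors can be listed in polynomial time. If $G$ has a linkage, then $\operatorname{rk}(S')\ge k+1$ by Lemma 18. If it has none, then $\operatorname{rk}(S')\le k$ by Lemmas 20 and 5(ii). The theorem follows from Lemma 17. □

## References

[1] G. Angulo, Polyhedral bounds for forbidden-vertices sets and no-good cut relaxations, preprint, Optimization Online (July 2026).

[2] G. Angulo, S. Ahmed, S.S. Dey, and V. Kaibel, Forbidden vertices, *Mathematics of Operations Research* 40 (2015) 350–360.

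[3] Y. Benchetrit, S. Fiorini, T. Huynh, and S. Weltge, Characterizing polytopes in the 0/1-cube with bounded Chvátal-Gomory rank, *Mathematics of Operations Research* 43 (2018) 718–725. Statements are numbered as in arXiv:1611.06593.

[4] D. Bienstock, On the complexity of testing for odd holes and induced odd paths, *Discrete Mathematics* 90 (1991) 85–92.

[5] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, *Discrete Mathematics* 4 (1973) 305–337.

[6] V. Chvátal, W. Cook, and M. Hartmann, On cutting-plane proofs in combinatorial optimization, *Linear Algebra and its Applications* 114/115 (1989) 455–499.

[7] G. Cornuéjols and D. Lee, On some polytopes contained in the 0,1 hypercube that have a small Chvátal rank, *Mathematical Programming* 172 (2018) 467–503. Statements are numbered as in the version of July 2017.

[8] G. Cornuéjols, D. Lee, and Y. Li, On the rational polytopes with Chvátal rank 1, *Mathematical Programming* 179 (2020) 21–46.

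[9] A. Del Pia, A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210 (2026).

[10] F. Eisenbrand, On the membership problem for the elementary closure of a polyhedron, *Combinatorica* 19 (1999) 297–300.

[11] F. Eisenbrand and A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, *Combinatorica* 23 (2003) 245–261.

[12] M. Göös, R. Jain, and T. Watson, Extension complexity of independent set polytopes, *SIAM Journal on Computing* 47 (2018) 241–269.

[13] R.K. Martin, Using separation algorithms to generate mixed integer model reformulations, *Operations Research Letters* 10 (1991) 119–128.

[14] T. Rothvoß and L. Sanità, 0/1 polytopes with quadratic Chvátal rank, *Operations Research* 65 (2017) 212–220.

[15] A. Schrijver, On cutting planes, *Annals of Discrete Mathematics* 9 (1980) 291–296.

[16] C.A. Tovey, A simplified NP-complete satisfiability problem, *Discrete Applied Mathematics* 8 (1984) 85–89.
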